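# When the Viscosity Limit Solves a Minimization Problem: A Dichotomy for Contractions without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=A-\gamma f$ be the strongly monotone Lipschitz operator of the general viscosity method, defined on a whole real Hilbert space, and let $q(\theta)$ solve its variational inequality over a closed convex set $\theta$. We determine when a single function has $q(\theta)$ as its unique minimizer over every $\theta$. In dimension at least three, this happens if and only if $\sum\|q(\theta_{n+1})-q(\theta_n)\|^2<\infty$ for every decreasing sequence $\{\theta_n\}$ with nonempty intersection. Otherwise some such series diverges even with an exponent $p>2$. In the plane the series always converges, although the function may not exist. The same dichotomy holds for the iterates of an algorithm for mixed equilibrium problems, fixed points, and variational inclusions, when $A$ is self-adjoint, the resolvent parameters are fixed, the weights stay away from one, and the steps are $(n+1)^{-\nu}$ with $0<\nu<1$.

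## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection. Given bifunctions $F_1,\dots,F_N$ on $C\times C$ and a convex function $\varphi$, the *system of mixed equilibrium problems* asks for $x\in C$ with

$$F_k(x,y)+\varphi(y)-\varphi(x)\ge0,\quad \forall y\in C,\ 1\le k\le N.\tag{1.1}$$

We write $K_k$ for the resolvent of the $k$th problem. For a $\beta$-inverse-strongly monotone $B:H\to H$ and a maximal monotone $M$, the *variational inclusion* is $0\in Bx+Mx$, and $J_{M,\lambda}=(I+\lambda M)^{-1}$. Nonexpansive mappings $T_i:H\to H$ and weights $\lambda_i\in[0,1]$ generate the mappings

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}.\tag{1.2}$$

Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$, let $f:H\to H$ be a contraction with coefficient $\alpha$, and let $0<\gamma<\overline\gamma/\alpha$. Then $G=A-\gamma f$ satisfies

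$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2,\qquad\|Gx-Gy\|\le L\|x-y\|,\tag{1.3}$$

with $\mu=\overline\gamma-\gamma\alpha>0$ and $L=\|A\|+\gamma\alpha$. Every nonempty closed convex set $\theta$ therefore contains exactly one point $q(\theta)$ such that

$$\langle Gq(\theta),y-q(\theta)\rangle\ge0,\quad\forall y\in\theta.\tag{1.4}$$

We denote by $z=q(H)$ the zero of $G$.

In 2000, Moudafi [1] introduced the viscosity method, which finds $q(\theta)$ when $G=I-f$ and $\theta$ is a fixed point set. In 2006, Marino and Xu [2] treated $G=A-\gamma f$. In 2012, Chamnarnpan and Kumam [3] proposed the algorithm

$$x_{n+1}=P_C\big[\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)W_nJ_{M,\lambda}(I-\lambda B)K_N\cdots K_1x_n\big]\tag{1.5}$$

for the set $\theta$ of common fixed points of the $T_i$ that solve both (1.1) and the inclusion. In [2, 3], the limit is interpreted as the minimizer of $\frac12\langle Ax,x\rangle-h(x)$ over $\theta$, where $h$ is a potential for $\gamma f$. A contraction need not have a potential, so we ask whether the limit can still be a minimizer, and whether the behavior of the method reveals this.

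**Definition 1.1.** An *objective* for $G$ is a function $\Phi:H\to\mathbb R$ such that $q(\theta)$ is the unique minimizer of $\Phi$ over $\theta$ for every nonempty closed convex set $\theta$. No regularity of $\Phi$ is required.

Two lines of earlier work are relevant. The first is integrability theory in economics. In 1958, Rose [4] showed that two commodities behave exceptionally, and in 1960 Gale [5] gave a counterexample with three. In 1979, Hurwicz and Richter [6] related the absence of preference cycles to a differential integrability condition. In 2000, Daniilidis and Hadjisavvas [7] showed that an operator is cyclically monotone if all its shifts by constant vectors are cyclically quasimonotone. Crouzeix and Rapcsák [8] and, in 2025, De Pascale and Pegon [9] constructed generalized potentials for continuously differentiable nonvanishing fields in finite dimension.

The second line concerns the sum $\sum\|q(\theta_{n+1})-q(\theta_n)\|^2$ for nested sets. For subspaces, a bound on this sum is the quasi-orthogonality used in adaptive Galerkin methods. It holds when there is a potential (see [10]) and for elliptic operators with compact nonsymmetric part [11]. In 2022, Feischl [12] proved that the partial sums grow sublinearly for stable linear problems. A version for strongly monotone Lipschitz operators was obtained in 2026; see the account in [13]. These results give sufficient conditions. We know of no earlier characterization of the operators for which the sum is finite along all nested convex sets.

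In this paper we show that the two questions have the same answer when $\dim H\ge3$, assuming only (1.3). Either $G$ has an objective and the sums obey a uniform bound, or there is no objective and summability fails for some exponent $p>2$ (Theorem 3.1). The equivalence is false in the plane (Theorem 3.2 and Example 5.3). For $\dim H\ge3$, we also show that objectives for three noncollinear shifts of $G$ force a potential (Corollary 3.3). Section 4 transfers the dichotomy to the iterates (1.5), under the parameter restrictions stated there. Section 5 shows that an objective can exist without a potential, and even when no convex objective exists.

## 2. Preliminaries

The first two lemmas are known and are needed only in Section 4. We write $F(T)$ for the fixed point set of $T$.

**Lemma 2.1** (see [3, 14]). *Under the hypotheses of [3, Lemma 2.7], $K_k:H\to C$ is nonexpansive and its fixed points are the solutions of the $k$th problem in (1.1). For $0<\lambda<2\beta$, the mapping $J_{M,\lambda}(I-\lambda B)$ is nonexpansive and its fixed points are the solutions of the inclusion. If $\lambda_1,\dots,\lambda_k\in(0,1)$ and $\bigcap_{i\le k}F(T_i)\neq\emptyset$, then $F(W_k)=\bigcap_{i\le k}F(T_i)$.*

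**Lemma 2.2** (see [2]). *Let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$. Let $\epsilon_n\in(0,1)$ satisfy $\epsilon_n\to0$, $\sum\epsilon_n=\infty$, and $\sum|\epsilon_{n+1}-\epsilon_n|<\infty$. Then the iterates $x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Sx_n$ converge strongly to $q(F(S))$.*

Until the end of Section 3, $G:H\to H$ is any operator satisfying (1.3). A finite or infinite sequence is a *chain* if $\langle Gx_i,x_j-x_i\rangle\ge0$ whenever $i<j$. For example, $\{q(\theta_n)\}$ is a chain when the sets $\theta_n$ decrease.

**Lemma 2.3.** *Let $\Phi$ be an objective. If $\langle Gx,y-x\rangle>0$, then $\Phi(x)<\Phi(y)$. The same conclusion holds if a $C^1$ curve $x(t)$ with $\langle Gx(t),x'(t)\rangle>0$ leads from $x$ to $y$.*

*Proof.* In the first case $x=q([x,y])$ and $y\ne x$. In the second, apply the first case to the edges of a sufficiently fine inscribed polygon. □

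For the next two lemmas, translate so that $z=0$, and let $\mathbb S$ be the unit sphere. For $\rho\in\mathbb R$ and $v\in\mathbb S$, put

$$g(\rho,v)=e^{-\rho}G(e^\rho v),\qquad\omega(\rho,v)=-\frac{g(\rho,v)}{\langle g(\rho,v),v\rangle}.$$

By (1.3), $\|g\|\le L$, $\langle g,v\rangle\ge\mu$, and $g$ is $2L$-Lipschitz in each variable. Hence there is $\kappa=\kappa(\mu,L)$ such that $\|\omega\|\le\kappa$ and $\omega$ is $\kappa$-Lipschitz in each variable. Along a curve $x=e^\rho v$,

$$\rho'-\langle\omega(\rho,v),v'\rangle=\frac{\langle Gx,x'\rangle}{\langle Gx,x\rangle}.\tag{2.1}$$

Let $c$ be a piecewise $C^1$ path $v(t)$ in $\mathbb S$, of length $\ell$. Its *transport* $\Pi_c:\mathbb R\to\mathbb R$ sends the initial value of a solution of

$$\rho'=\langle\omega(\rho,v),v'\rangle\tag{2.2}$$

to its final value. Transports compose under concatenation, and reversing a path inverts its transport. By the bound on $\omega$ and Gronwall's inequality,

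$$|\Pi_c\rho-\rho|\le\kappa\ell,\qquad e^{-\kappa\ell}\le\frac{\Pi_c\rho_1-\Pi_c\rho_2}{\rho_1-\rho_2}\le e^{\kappa\ell}\quad(\rho_1\neq\rho_2).\tag{2.3}$$

For a finite-dimensional affine subspace $E$ and $x\in E$, let $G_Ex$ be the orthogonal projection of $Gx$ onto the direction space of $E$. The field $G_E$ is Lipschitz, hence differentiable almost everywhere on $E$.

The next lemma is a case of the Lipschitz Frobenius theorem [15, 16]. We include the short proof.

**Lemma 2.4.** *Let $E$ be a three-dimensional linear subspace on which $G_E\cdot\operatorname{curl}G_E=0$ almost everywhere. Then $\Pi_c$ is the identity for every closed piecewise $C^1$ path $c$ in $\mathbb S\cap E$.*

*Proof.* The path omits a point of $\mathbb S\cap E$. Let $v(y)$, $y\in\mathbb R^2$, be the stereographic parametrization of the complement of that point. The functions $a_i(y,\rho)=\langle\omega(\rho,v(y)),\partial_iv(y)\rangle$ are bounded and Lipschitz.

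By (2.1), the form $d\rho-a_1dy_1-a_2dy_2$ is the pullback of $\xi/\langle Gx,x\rangle$, where $\xi=\langle G_Ex,dx\rangle$. The hypothesis says that $\xi\wedge d\xi=0$ almost everywhere. This property survives multiplication by a locally Lipschitz function and a smooth change of coordinates. Thus

$$\partial_1a_2+a_1\partial_\rho a_2=\partial_2a_1+a_2\partial_\rho a_1\quad\text{a.e.}\tag{2.4}$$

Define $u(y,r)$ by starting from $u(0,r)=r$, solving $\partial_1u=a_1(y,u)$ on the line $y_2=0$, and then solving $\partial_2u=a_2(y,u)$. By Gronwall's inequality, $\Psi(y,r)=(y,u(y,r))$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^3$. So the chain rule for $a_i\circ\Psi$, and (2.4) at $\Psi(y,r)$, hold for almost all $(y,r)$. For almost every $(y_1,r)$ and all $y_2$, it follows that

$$\begin{aligned}
\partial_1u(y,r)&=a_1(\Psi(y_1,0,r))+\int_0^{y_2}(\partial_1a_2+\partial_\rho a_2\,\partial_1u)\,dt,\\
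a_1(\Psi(y,r))&=a_1(\Psi(y_1,0,r))+\int_0^{y_2}(\partial_2a_1+a_2\,\partial_\rho a_1)\,dt.
\end{aligned}$$

In the integrands, $\partial_1u$ is evaluated at $(y_1,t,r)$ and the other functions at $\Psi(y_1,t,r)$. By (2.4), the difference $w=\partial_1u-a_1\circ\Psi$ satisfies $w=\int_0^{y_2}(\partial_\rho a_2)w\,dt$. Hence $w=0$ almost everywhere.

Since $a_1\circ\Psi$ is continuous, $\partial_iu=a_i(y,u)$ holds everywhere for both $i$. Writing $c$ as $v(y(t))$, the solutions of (2.2) are therefore the functions $u(y(t),r)$, and each returns to its initial value. □

Building a first integral from trivial holonomy is a classical idea of Reeb [17]. We need the following quantitative form.

**Lemma 2.5.** *Assume one of the following.*

(a) *$\Omega=H$, $\dim H\ge2$, and $\Pi_c$ is the identity for every closed piecewise $C^1$ path in $\mathbb S$ that lies in a linear subspace of dimension at most three.*

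(b) *$\dim H=2$ and $\Omega=\{x:\langle u,x\rangle>0\}\cup\{0\}$ for some $u\ne0$.*

*Then there is a function $\Phi$ on $\Omega$, Lipschitz on bounded sets, with $0\le\Phi(x)\le c_0\|x\|^2$ and*

$$\Phi(y)-\Phi(x)\ge\|y-x\|^2\quad\text{whenever }x,y\in\Omega,\ \langle Gx,y-x\rangle\ge0.\tag{2.5}$$

*The constant $c_0$ depends only on $\mu$ and $L$.*

*Proof.* Fix $v_0\in\Omega\cap\mathbb S$. For $v\in\Omega\cap\mathbb S$, let $\Pi_v$ be the transport along a shortest great circle arc from $v$ to $v_0$. If $v=-v_0$, assumption (a) makes the choice of arc irrelevant. For a great circle arc $c$ in $\Omega$ from $v$ to $\tilde v$, we have

$$\Pi_v=\Pi_{\tilde v}\Pi_c.\tag{2.6}$$

In case (a), this holds because the three arcs can be taken in a subspace of dimension at most three. In case (b), (2.2) is a single differential equation in an angle that ranges over an interval.

Put $k=e^{\pi\kappa}$, $R(e^\rho v)=\exp(\Pi_v\rho)$, and $R(0)=0$. By (2.3), $\|x\|/k\le R(x)\le k\|x\|$. By (2.3) and (2.6), the local Lipschitz constant of $\log R$ at $x\ne0$ is at most $k(1+\kappa)/\|x\|$. Hence $R$ is Lipschitz on the convex set $\Omega$.

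Let $x\ne y$ be as in (2.5), and put $x(t)=x+t(y-x)$. Strong monotonicity gives

$$\langle Gx(t),x'(t)\rangle\ge\mu t\|y-x\|^2.\tag{2.7}$$

In particular, $x(t)\ne0$ for $t>0$. Write $x(t)=e^{\rho(t)}v(t)$, so that $v(t)$ is constant or moves along a great circle.

Fix $t\in(0,1)$, and let $\tilde\rho$ solve (2.2) with $\tilde\rho(t)=\rho(t)$. By (2.1) and (2.7), $\rho(s)>\tilde\rho(s)$ for $s$ slightly larger than $t$. For these $s$, (2.6) and (2.3) give

$$\log R(x(s))-\log R(x(t))=\Pi_{v(s)}\rho(s)-\Pi_{v(s)}\tilde\rho(s)\ge\frac{\rho(s)-\tilde\rho(s)}k.$$

Consequently, for almost every $t$,

$$\frac d{dt}R(x(t))^2\ge\frac{2R(x(t))^2}{k}\,\frac{\langle Gx(t),x'(t)\rangle}{\langle Gx(t),x(t)\rangle}\ge\frac{2\mu t}{k^3L}\|y-x\|^2.$$

Integrate over $[0,1]$, and take $\Phi=(k^3L/\mu)R^2$ and $c_0=k^5L/\mu$. □

The last lemma treats the infinitesimal model of a nonintegrable field. For a linear mapping $D$ of $\mathbb R^2$ and points $P=(v,\sigma)$, $P'=(v',\sigma')$ of $\mathbb R^2\times\mathbb R$, put

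$$\Delta_D(P,P')=\sigma'-\sigma+\langle Dv,v'-v\rangle.$$

For nonsymmetric $D$, this is the geometry of the Heisenberg group. The idea of accumulating signed area on many scales comes from the work of Kozhevnikov [18] and of Antonelli and Young [19] on vertical curves in that group. The latter construct vertical curves of Hausdorff dimension greater than two.

**Lemma 2.6.** *Let $D$ be nonsymmetric.*

(a) *There are points $P_0,\dots,P_n=P_0$ with $\Delta_D(P_j,P_{j+1})>0$ for all $j<n$.*

(b) *For every $K>0$, there are an even integer $n$, a number $\eta\in(0,1]$ with $n\eta^2\ge K$, and points $P_j=(v_j,\sigma_j)$, $0\le j<n$, such that $|v_j|\le1$, $|\sigma_j|\le7$, and*

$$|v_{j+1}-v_j|\ge\eta,\qquad\Delta_D(P_i,P_j)\ge\eta^2+|v_j-v_i|^2\quad(i<j).\tag{2.8}$$

*Proof.* Let $\Lambda=\max\{1,\|D\|\}$. Identify $\mathbb R^2$ with $\mathbb C$, choosing the orientation so that $D=D_0+\zeta\mathrm i$ with $D_0$ symmetric and $0<\zeta\le\Lambda$. In the coordinate $\tau=\sigma+\frac12\langle D_0v,v\rangle$,

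$$\Delta_D(P,P')=\tau'-\tau+\zeta\operatorname{Im}(\bar vv')-\tfrac12\langle D_0(v'-v),v'-v\rangle.\tag{2.9}$$

For (a), take $v_j=e^{2\pi\mathrm ij/n}$ and $\tau_j=0$. Then (2.9) is at least $\zeta\sin(2\pi/n)-2\Lambda\sin^2(\pi/n)$, which is positive for large $n$.

For (b), define positive numbers by

$$c^2=\frac1{704\Lambda},\qquad c_*^2=\frac{\zeta mc^2}{23\Lambda},\qquad\eta^2=\frac{c_*^2}n.$$

Here $m$ is so large that $c_*^2\ge K$ and $c_*\ge15c$, and $n>4^m$ is a power of $4$ with $n\ge46\Lambda c_*^24^m$. Put $(n_k,c_k)=(4^k,c)$ for $1\le k\le m$, and $(n_{m+1},c_{m+1})=(n,c_*)$. Define

$$w_k(t)=n_k^{-1/2}e^{\mathrm in_kt},\qquad v(t)=\sum_kc_kw_k(t),\qquad\tau(t)=t-\zeta\sum_{j\ne k}c_jc_k\operatorname{Im}\int_0^t\bar w_jw_k'.$$

Let $P_j$ be the point with coordinates $v,\tau$ at time $\pi j/n$.

For $j\ne k$ we have $|n_k-n_j|\ge3n_k/4$, so over any interval

$$\Big|\int\bar w_jw_k'\Big|\le\tfrac83(n_jn_k)^{-1/2}.\tag{2.10}$$

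Also $\sum c_kn_k^{-1/2}\le c+\eta\le\Lambda^{-1/2}$. Hence $|v|\le1$ and $|\sigma|\le\pi+\frac83+\frac12<7$ on $[0,\pi]$.

Let $t<t'$ be sampling times, with points $P,P'$, and put $\ell=t'-t\ge\pi/n$. Set $d_k=\min\{n_k^{1/2}\ell,n_k^{-1/2}\}$. The oscillation of $w_k$ on $[t,t']$ is at most $2d_k$. Summing two geometric series gives $\sum_{k\le m}d_k\le4\sqrt\ell$, so

$$X:=\sum_kc_kd_k\le4c\sqrt\ell+\eta,\qquad|v(t')-v(t)|\le2X.\tag{2.11}$$

For consecutive times, the last summand of $v$ moves by $2\eta$, and the others together move by at most $8c\sqrt{\pi/n}\le\eta$. This proves the first inequality in (2.8).

Now put $I_{jk}=\int_t^{t'}\overline{(w_j(s)-w_j(t))}\,w_k'(s)\,ds$. We claim that $|I_{jk}|\le5d_jd_k$ for $j\ne k$. If $n_k\ell\le1$, a direct estimate gives $2d_jd_k$. If $n_j\ell\le1$, the same bound follows from

$$I_{jk}=\int_t^{t'}\overline{w_j'(s)}\,(w_k(t')-w_k(s))\,ds.$$

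In the remaining case, (2.10) gives $(\frac83+2)d_jd_k$.

The definitions of $v$ and $\tau$ yield

$$\tau(t')-\tau(t)+\zeta\operatorname{Im}\big(\overline{v(t)}v(t')\big)=\ell+\zeta\sum_kc_k^2\frac{\sin n_k\ell}{n_k}-\zeta\sum_{j\ne k}c_jc_k\operatorname{Im}I_{jk}.$$

The quotient $(\sin n_k\ell)/n_k$ is at least $\ell/2$ when $n_k\ell\le1$, and at least $-d_k^2$ otherwise. Let $m_\ell$ be the number of $k\le m$ with $n_k\ell\le1$. By (2.9) and (2.11),

$$\begin{aligned}
\Delta_D(P,P')-|v(t')-v(t)|^2-\eta^2&\ge\ell+\tfrac12\zeta m_\ell c^2\ell-11\Lambda X^2-\eta^2\\
&\ge\tfrac12\ell+\tfrac12\zeta m_\ell c^2\ell-23\Lambda\eta^2.
\end{aligned}$$

If $\ell\le4^{-m}$, then $m_\ell=m$, and the middle term is at least $\zeta mc^2/n=23\Lambda\eta^2$. If $\ell>4^{-m}$, then $\ell/2\ge23\Lambda\eta^2$ by the choice of $n$. □

## 3. Characterization Theorems

In this section we characterize the operators that have an objective, first in dimension at least three and then in the plane.

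**Theorem 3.1.** *Let $H$ be a real Hilbert space with $\dim H\ge3$, and let $G:H\to H$ satisfy (1.3). The following conditions are equivalent.*

(i) *$G$ has an objective.*

(ii) *$G$ has an objective $\Phi$ that is Lipschitz on bounded sets and satisfies*

$$0\le\Phi(x)\le c_0\|x-z\|^2,\qquad\Phi(y)-\Phi(q(\theta))\ge\|y-q(\theta)\|^2\tag{3.1}$$

*for all $x\in H$, all closed convex $\theta$, and all $y\in\theta$. Here $c_0=c_0(\mu,L)$ is the constant of Lemma 2.5.*

(iii) *$\sum_n\|q(\theta_{n+1})-q(\theta_n)\|^2<\infty$ for every decreasing sequence of closed convex sets with nonempty intersection.*

(iv) *$G_E\cdot\operatorname{curl}G_E=0$ almost everywhere on every three-dimensional affine subspace $E$.*

*If these conditions hold, then every decreasing or increasing sequence of closed convex sets with nonempty intersection satisfies*

$$\sum_n\|q(\theta_{n+1})-q(\theta_n)\|^2\le c_0\operatorname{dist}\Big(z,\bigcap_n\theta_n\Big)^2.\tag{3.2}$$

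*If they fail, then there are $p>2$ and closed half-spaces $Q_1,Q_2,\dots$ with a common point such that $\theta_n=Q_1\cap\dots\cap Q_n$ satisfies*

$$\sum_n\|q(\theta_{n+1})-q(\theta_n)\|^p=\infty.\tag{3.3}$$

*In that case (3.3) also holds for some increasing sequence of polytopes.*

*Proof.* The proof has six steps. The first three show that (iv) implies (ii), that (ii) implies (i), (iii), and (3.2), and that (i) implies (iv). The last three derive (3.3) from the failure of (iv). Since (3.3) contradicts (iii), this proves all the assertions.

*Step 1.* We show that (iv) implies (ii). Translate so that $z=0$. By Lemma 2.4, assumption (a) of Lemma 2.5 holds. Apply (2.5) with $x=q(\theta)$.

*Step 2.* Assume (ii), which contains (i). In a finite chain $x_1,\dots,x_m$, we have $x_j=q([x_j,x_{j+1}])$. Summing (3.1) gives

$$\sum_{j<m}\|x_{j+1}-x_j\|^2\le c_0\|x_m-z\|^2.\tag{3.4}$$

Let $w\in\bigcap\theta_n$. Apply (3.4) to $q(\theta_1),\dots,q(\theta_m),w$ if the sets decrease, and to $q(\theta_m),\dots,q(\theta_1),w$ if they increase. This gives (3.2) and (iii).

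*Step 3.* We show that (i) forces $G_E\cdot\operatorname{curl}G_E$ to vanish at *every* point where $G_E$ is differentiable.

Near a point where $G_E\ne0$, choose Euclidean coordinates $x=(y,s)\in\mathbb R^2\times\mathbb R$ on $E$ and an open ball $U$ on which the third component $G_3$ of $G_E$ is bounded below by a positive number. Write $G_E=G_3\,(a,1)$ on $U$, and extend $a$ to a bounded Lipschitz mapping $\mathbb R^3\to\mathbb R^2$. Put

$$\Delta(x,x')=s'-s+\langle a(x),y'-y\rangle.$$

For $x\in U$ and $x'\in E$, this has the same sign as $\langle Gx,x'-x\rangle$.

Where $a$ is differentiable, define the $2\times2$ matrix $D(x)$ by

$$D(x)v=a'(x)\big(v,-\langle a(x),v\rangle\big).$$

A direct computation gives, on $U$,

$$G_E\cdot\operatorname{curl}G_E=G_3^2\,(D_{21}-D_{12}).\tag{3.5}$$

For $t>0$ and $P=(v,\sigma)$, define

$$\Theta_{t,P}(x)=x+\big(tv,\ t^2\sigma-t\langle a(x),v\rangle\big).$$

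Then

$$\Delta(\Theta_{t,P}x,\Theta_{t,P'}x)=t^2(\sigma'-\sigma)+t\langle a(\Theta_{t,P}x)-a(x),v'-v\rangle.\tag{3.6}$$

At a point of differentiability, the right side is $t^2\Delta_{D(x)}(P,P')+o(t^2)$. If $D(x)$ is nonsymmetric and $t$ is small, Lemma 2.6(a) produces a closed polygon in $U$ with $\langle Gx_j,x_{j+1}-x_j\rangle>0$ on every edge. By Lemma 2.3, this contradicts (i).

*Step 4.* Assume that (iv) fails. We construct a Cantor set of points, a positive proportion of which lie in a set where $a$ is uniformly differentiable.

Countably many balls as in Step 3 cover $\{G_E\ne0\}$. In one of them, $U$, the matrix $D(x)$ is nonsymmetric on a set of positive measure. Hence there is a nonsymmetric matrix $D$ such that $\{x\in U:\|D(x)-D\|<\varepsilon\}$ has positive measure for every $\varepsilon>0$.

Let $\Lambda\ge1$ bound both $|a|$ and the Lipschitz constant of $a$, and put

$$M_1=28\Lambda^2,\qquad M_2=4\Lambda M_1^2.$$

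Apply Lemma 2.6(b) to $D$ with $K=32M_2^2$, and set $r=\eta/(4M_2)$. Then $r\le\frac12$ and $nr^2\ge2$. Fix $p>2$ with

$$nr^p>1.\tag{3.7}$$

By Egorov's theorem, there is a compact set $Y\subset U$ of positive measure such that, uniformly for $X\in Y$,

$$\|D(X)-D\|\le\frac{\eta^2}8,\qquad\sup_{|\xi|\le t}|a(X+\xi)-a(X)-a'(X)\xi|=o(t).\tag{3.8}$$

Let $\delta\in(0,1]$ be small, and put $\delta_k=\delta r^k$. For $x\in\mathbb R^3$ and a digit sequence $\mathbf i=(i_0,i_1,\dots)$ with entries in $\{0,\dots,n-1\}$, define

$$x_0=x,\qquad x_{k+1}=\Theta_{\delta_k,P_{i_k}}(x_k),\qquad X_{\mathbf i}(x)=\lim_kx_k.$$

The limit exists because $|x_{k+1}-x_k|\le9\Lambda\delta_k$. Moreover,

$$\Delta(x_k,X_{\mathbf i}(x))=\sum_{j\ge k}\big(\delta_j^2\sigma_{i_j}+\delta_j\langle a(x_k)-a(x_j),v_{i_j}\rangle\big).$$

Since $|x_j-x_k|\le18\Lambda\delta_k$ for $j\ge k$ and $\sum_{j>k}\delta_j\le\delta_k$, we obtain

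$$|X_{\mathbf i}(x)-x_k|\le M_1\delta_k,\qquad|\Delta(x_k,X_{\mathbf i}(x))|\le M_1\delta_k^2.\tag{3.9}$$

Each mapping $\Theta_{\delta_k,P_j}-I$ is $\Lambda\delta_k$-Lipschitz. So $X_{\mathbf i}-I$ has Lipschitz constant at most $e^{2\Lambda\delta}-1$, which is less than one for small $\delta$. Thus $X_{\mathbf i}$ is surjective and $2$-Lipschitz, and $X_{\mathbf i}^{-1}(Y)$ has measure at least $|Y|/8$ for every $\mathbf i$.

Give the digit sequences the uniform product measure. The mapping $(\mathbf i,x)\mapsto X_{\mathbf i}(x)$ is continuous. By Fubini's theorem, we can fix $x$ so that

$$\mathcal B=\{\mathbf i:X_{\mathbf i}(x)\in Y\}$$

has positive measure.

*Step 5.* We show that, for small $\delta$, the points indexed by $\mathcal B$ form a chain in lexicographic order.

Suppose that two elements of $\mathcal B$ first differ at position $k$, where their digits are $i<j$. Let $X,X'$ be their limit points and $x_k$ their common ancestor. Put $t=\delta_k$, $u=\Theta_{t,P_i}x_k$, and $u'=\Theta_{t,P_j}x_k$.

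Both $u$ and $x_k$ lie within $M_1t$ of $X\in Y$, and

$$u-x_k=t\big(v_i,-\langle a(X),v_i\rangle\big)+O(t^2).$$

Hence (3.8) gives $a(u)-a(x_k)=tD(X)v_i+o(t)$. By (3.6) and (2.8),

$$\Delta(u,u')\ge t^2\big(\tfrac34\eta^2+|v_j-v_i|^2-o(1)\big).\tag{3.10}$$

Here $o(1)$ tends to zero with $\delta$, uniformly in $k$, $x$, and the digit sequences.

For any three points of $\mathbb R^3$,

$$\Delta(x,x'')=\Delta(x,x')+\Delta(x',x'')+\langle a(x)-a(x'),y''-y'\rangle.$$

Apply this identity to $(u,u',X')$ and to $(u,X,X')$. Using (3.9) at level $k+1$ and $|u-u'|\le2\Lambda t|v_j-v_i|+14t^2$, we get

$$\begin{aligned}
|\Delta(X,X')-\Delta(u,u')|&\le(2M_1+2\Lambda M_1^2)r^2t^2+2\Lambda M_1rt|u-u'|\\
&\le M_2t^2\big(r^2+r|v_j-v_i|+t\big)\\
&\le t^2\big(\tfrac12\eta^2+\tfrac12|v_j-v_i|^2+M_2t\big).
\end{aligned}$$

Together with (3.10), this gives $\Delta(X,X')>0$ if $\delta$ was chosen small enough. Therefore

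$$\langle GX,X'-X\rangle>0.\tag{3.11}$$

If $j=i+1$, then (2.8) and (3.9) also give

$$\|X'-X\|\ge\eta t-2M_1rt\ge\tfrac12\eta\delta r^k.\tag{3.12}$$

*Step 6.* Finally, we prove (3.3). Discarding a countable set, identify digit sequences with numbers in $[0,1]$ written in base $n$. This preserves order and measure.

Let $J$ be an open interval that meets $\mathcal B$ in positive measure. By the density theorem, $J$ contains an $n$-adic interval, of length $n^{-k_0}$ say, in which $\mathcal B$ has relative measure greater than $9/10$. For $k\ge k_0$, divide it into intervals of length $n^{-k-1}$. Group these into adjacent pairs with last digits $2j$ and $2j+1$. In at least four fifths of the pairs, both intervals meet $\mathcal B$.

Choose an element of $\mathcal B$ from each interval of each such pair, and list the corresponding points in increasing order. By (3.11) they form a chain. By (3.12), the sum of the $p$th powers of its step lengths is at least

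$$\tfrac25\,n^{k+1-k_0}\big(\tfrac12\eta\delta r^k\big)^p.$$

By (3.7), this exceeds one for large $k$.

Now take disjoint open intervals $J_1<J_2<\cdots$, each meeting $\mathcal B$ in positive measure, and concatenate their chains. We obtain a chain $\{q_j\}\subset Y$ with $\sum\|q_{j+1}-q_j\|^p=\infty$. Put

$$Q_j=\{w\in H:\langle Gq_j,w-q_j\rangle\ge0\}.$$

Any cluster point of the chain lies in every $Q_j$. Since $q_j\in\theta_j\subset Q_j$, we have $q(\theta_j)=q_j$, and (3.3) follows.

For increasing sets, take $J_1>J_2>\cdots$ and list all the points in decreasing order. Then $q_j=q(\operatorname{conv}\{q_1,\dots,q_j\})$. □

**Theorem 3.2.** *Let $\dim H=2$, and let $G:H\to H$ satisfy (1.3). Then (3.2) and (3.4) always hold. Conditions (i) and (ii) of Theorem 3.1 are equivalent. After translating $z$ to the origin, they hold exactly when the transport once around the unit circle is the identity.*

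*Proof.* Assume $z=0$. Let $x_k$ be the first nonzero point of a finite chain; if there is none, (3.4) is trivial. For $j\ge k$,

$$\langle Gx_k,x_j\rangle\ge\langle Gx_k,x_k\rangle>0.$$

So the whole chain lies in a set $\Omega$ as in Lemma 2.5(b). Summing (2.5) gives (3.4), and (3.2) follows as in Step 2.

If the transport around the circle is the identity, so is the transport along every closed path. Lemma 2.5(a) then gives (ii), and hence (i).

Otherwise, for one orientation of the circle, some solution of (2.2) ends below its initial value. Add a constant $\varepsilon\ge0$ to the right side of (2.2), keeping that initial value. The final value is continuous in $\varepsilon$ and tends to infinity with it. Hence some $\varepsilon>0$ produces a closed curve $x=e^\rho v$. By (2.1), this curve satisfies $\langle Gx,x'\rangle>0$, and Lemma 2.3 excludes an objective. □

**Corollary 3.3.** *Let $\dim H\ge3$, and let $G$ satisfy (1.3). If $G-u_0$, $G-u_1$, and $G-u_2$ have objectives for three noncollinear points $u_0,u_1,u_2$, then $G$ is a gradient. For $G=A-\gamma f$ with $A$ self-adjoint, this means that $\gamma f$ has a potential.*

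*Proof.* Let $V$ be a finite-dimensional linear subspace that contains the $u_i$ and has dimension at least three. The inverse of $G_V$ is Lipschitz by (1.3). So for almost every $x\in V$, the field $G_V$ is differentiable at $x$ and $G_Vx$ lies outside the plane through the $u_i$. At such a point, the vectors $g_i=G_Vx-u_i$ are linearly independent.

Put $\chi(v,w)=\langle G_V'(x)v,w\rangle-\langle G_V'(x)w,v\rangle$. If $v,w\in V$ are independent and orthogonal to $g_i$, then Step 3, applied to $G-u_i$ on $x+\operatorname{span}\{g_i,v,w\}$, gives $\chi(v,w)=0$.

Choose a basis $v_0,v_1,\dots$ of $V$ with $\langle g_i,v_j\rangle=\delta_{ij}$ for $0\le i\le2$. Any two basis vectors are both orthogonal to some $g_i$, so $\chi=0$. Thus $G_V'$ is symmetric almost everywhere, and mollification shows that $G_V$ is a gradient.

Put $\Psi(x)=\int_0^1\langle G(tx),x\rangle\,dt$. Since any two points lie in some such $V$,

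$$\Psi(y)-\Psi(x)=\int_0^1\langle G(x+t(y-x)),y-x\rangle\,dt$$

for all $x,y\in H$. Hence $G=\nabla\Psi$, and we may take $h(x)=\frac12\langle Ax,x\rangle-\Psi(x)$. □

**Corollary 3.4.** *Let $\dim H\ge3$, and let $G$ be affine and satisfy (1.3). The conditions of Theorem 3.1 hold if and only if the linear part of $G$ is self-adjoint.*

*Proof.* The linear part is invertible, so every $G-u$ is obtained from $G$ by translating the variable. If $G$ has an objective, then all its shifts do, and Corollary 3.3 applies. Conversely, a self-adjoint linear part gives a strongly convex quadratic objective. □

*Remark 3.5.* For smooth nonvanishing fields in finite dimension, the link between (i) and (iv) belongs to the integrability theory of [6, 8, 9]. Theorem 3.1 extends it, under (1.3), to Lipschitz fields with a zero in Hilbert space. Its main new content is the equivalence with (iii) and the gap between (3.2) and (3.3).

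Step 3 uses only the absence of closed polygons with $\langle Gx_j,x_{j+1}-x_j\rangle>0$ on all edges, which is cyclic quasimonotonicity. So, for operators satisfying (1.3) in dimension at least three, Corollary 3.3 replaces all shifts in the criterion of [7] by three.

## 4. Applications

We now apply the results to the algorithm (1.5).

**Definition 4.1.** The *$p$-variation* of a sequence $x=\{x_n\}$ is

$$V_p(x)=\sup_{n_1<\dots<n_m}\Big(\sum_{k<m}\|x_{n_{k+1}}-x_{n_k}\|^p\Big)^{1/p}.$$

The data of (1.5) are *admissible* if the following hold:

(C1) the resolvents $K_k$ are as in Lemma 2.1 and do not depend on $n$, and $0<\lambda<2\beta$;

(C2) $0<\lambda_i\le b<1$ for all $i$;

(C3) $x_1\in C$, and the set of common solutions is nonempty.

**Theorem 4.2.** *Let $A$ be self-adjoint, let $f:H\to H$ and $\gamma$ be as in Section 1, and let $\epsilon_n=(n+1)^{-\nu}$ with $0<\nu<1$.*

(a) *If $\dim H=2$, or if $\dim H\ge3$ and $A-\gamma f$ has an objective, then the iterates (1.5) have finite $2$-variation for all admissible data.*

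(b) *If $\dim H\ge3$ and $A-\gamma f$ has no objective, then there are $p>2$ and admissible data for which the iterates have infinite $p$-variation. The $T_i$ can be projections onto half-spaces.*

*Proof.* (a) Let $w$ be a common solution, and put $S_n=W_nJ_{M,\lambda}(I-\lambda B)K_N\cdots K_1$. For $m>n$, (1.2) gives

$$\|W_mx-W_nx\|\le b^n\|U_{m,n+1}x-x\|\le2b^n\|x-w\|.$$

Hence $S_n$ converges to a nonexpansive mapping $S$ with $Sw=w$, and the error is $O(b^n)$ on bounded sets.

Let $y_n\in C$ solve the variational inequality on $C$ for the strongly monotone operator $I-S+\epsilon_nG$. Testing with $w$ gives

$$\epsilon_n\langle Gy_n,w-y_n\rangle\ge\langle y_n-Sy_n,y_n-w\rangle\ge\tfrac12\|y_n-Sy_n\|^2.\tag{4.1}$$

Thus $\|y_n-w\|\le\|Gw\|/\mu$ and $\|y_n-Sy_n\|=O(\epsilon_n^{1/2})$. For $m<n$, adding the inequalities for $y_m$ and $y_n$ and using the monotonicity of $I-S$ gives

$$(\epsilon_m-\epsilon_n)\langle Gy_m,y_n-y_m\rangle\ge\mu\epsilon_n\|y_n-y_m\|^2.\tag{4.2}$$

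In particular, $\|y_{n+1}-y_n\|=O(1/n)$. By (4.1) and (4.2), every finite subsequence of $\{y_n\}$ followed by $w$ is a chain. So (3.4) yields $V_2(y)^2\le c_0\|w-z\|^2$.

It remains to control $d_n=x_n-y_n$. We use an elementary fact: if $k>0$ and nonnegative numbers $a_n$ satisfy

$$a_{n+1}\le(1-\mu\epsilon_n)a_n+O(\epsilon_nn^{-k})$$

for large $n$, then $a_n=O(n^{-k})$. This follows by induction, because $n^{-k}-(n+1)^{-k}=o(\epsilon_nn^{-k})$.

Write (1.5) as $x_{n+1}=\Gamma_nx_n$. For large $n$, self-adjointness gives $\|I-\epsilon_nA\|\le1-\epsilon_n\overline\gamma$, so $\Gamma_n$ is a contraction with coefficient $1-\mu\epsilon_n$. Since

$$y_n=P_C\big[\epsilon_n\gamma f(y_n)+(I-\epsilon_nA)Sy_n+\epsilon_nA(Sy_n-y_n)\big],$$

we have

$$\|d_{n+1}\|\le(1-\mu\epsilon_n)\|d_n\|+O(\epsilon_n^{3/2}+b^n+1/n).$$

Therefore $\|d_n\|=O(n^{-k})$ with $k=\min\{\nu/2,1-\nu\}$, and $\{x_n\}$ is bounded.

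On bounded sets, $\Gamma_n-\Gamma_{n-1}=O(\epsilon_n/n)$. The same elementary fact gives $\|x_{n+1}-x_n\|=O(1/n)$, and hence $\|d_{n+1}-d_n\|=O(1/n)$.

On the block $2^j\le n\le2^{j+1}$, the sequence $d$ thus has length $O(1)$ and diameter $O(2^{-jk})$. Its $2$-variation on that block is $O(2^{-jk/2})$. Summing over the blocks gives $V_2(d)<\infty$, and $V_2(x)\le V_2(y)+V_2(d)<\infty$.

(b) Take $p$, $Q_i$, and $\theta_k$ from Theorem 3.1. Let $T_i=P_{Q_i}$, $C=H$, $F_k=0$, $\varphi=0$, and $B=M=0$, and fix $x_1$. We choose the weights inductively, starting with $\lambda_1=\frac12$ and $n_0=0$.

Suppose that $\lambda_1,\dots,\lambda_k\in(0,\frac12]$ are given. If $\lambda_{k+1}=0$, then $W_n=W_k$ for all $n\ge k$, whatever the later weights are. By Lemmas 2.1 and 2.2, the iterates then converge to $q(\theta_k)$. Choose $n_k>n_{k-1}$ with

$$\|x_{n_k}-q(\theta_k)\|<2^{-k}.\tag{4.3}$$

The point $x_{n_k}$ depends continuously on finitely many weights. By compactness, some $\lambda_{k+1}\in(0,\frac12]$ preserves (4.3) for all choices of the later weights in $[0,1]$.

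The resulting data are admissible and satisfy (4.3) for every $k$. By (3.3), $\sum_k\|x_{n_{k+1}}-x_{n_k}\|^p=\infty$. □

## 5. Examples

In all three examples $A=I$ and $\gamma=1$. In the first two, $\dim H\ge3$, $e$ is a unit vector, and $0<\alpha<1$.

**Example 5.1.** *The contraction $f(x)=\alpha\|x\|e$ has no potential, but $G=I-f$ has the objective*

$$\Phi(x)=\|x\|-\alpha\langle x,e\rangle.$$

*Moreover, $G-te$ has an objective for every $t\in\mathbb R$. Thus a whole line of shifts does not suffice in Corollary 3.3.*

*Proof.* The derivative $f'(x)v=\alpha\langle x,v\rangle e/\|x\|$ is not symmetric when $x\notin\mathbb Re$. The function $\Phi$ is convex, has its minimum at $0$, and satisfies $Gx=\|x\|\nabla\Phi(x)$ for $x\ne0$. Hence its optimality condition over $\theta$ is (1.4).

The form associated with $G-te$ is

$$\xi=\|x\|\,d\|x\|-(\alpha\|x\|+t)\,d\langle x,e\rangle.$$

Off the origin, it is the pullback of a form on the plane under $x\mapsto(\|x\|,\langle x,e\rangle)$. So $\xi\wedge d\xi=0$ there, and condition (iv) of Theorem 3.1 holds. □

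The next example follows de Finetti's idea [20] of nested convex sets that are not the sublevel sets of a convex function.

**Example 5.2.** *There is a contraction $f$ with coefficient $\alpha$ such that $I-f$ has an objective but no convex objective. In particular, no strongly monotone gradient selects the same points $q(\theta)$.*

*Proof.* Put $\delta=\alpha/(1+\alpha)$. Take $c\in C^1[0,\infty)$ with $c(0)=0$ and $|c'|\le\delta$, such that $c'$ is nowhere differentiable. By the contraction principle, the equation $\|x-c(r)e\|=r$ has a unique solution $r(x)\ge0$, and $r$ is $(1-\delta)^{-1}$-Lipschitz. So $f(x)=c(r(x))e$ is a contraction with coefficient $\alpha$.

If $y\ne x$ and $\langle Gx,y-x\rangle\ge0$, then

$$\|y-c(r(x))e\|^2=r(x)^2+2\langle Gx,y-x\rangle+\|y-x\|^2>r(x)^2.$$

Since $s\mapsto s-\|y-c(s)e\|$ is strictly increasing, $r(y)>r(x)$. Thus $r$ is an objective.

Suppose that $\Phi$ is a convex objective, and put $\phi_\pm(t)=\Phi(\pm te)$. Let $0<s_0<s_1$, and let $v(s)$, $s_0\le s\le s_1$, run smoothly along a half circle from $\pm e$ to $\mp e$. The curve $x(s)=c(s)e+sv(s)$ satisfies

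$$\langle Gx(s),x'(s)\rangle=s\big(1+c'(s)\langle e,v(s)\rangle\big)>0.$$

Apply Lemma 2.3 for both signs, and let $s_1\downarrow s_0$. Since $\phi_\pm$ are continuous,

$$\phi_+(s+c(s))=\phi_-(s-c(s)),\quad s>0.$$

The right derivatives of $\phi_\pm$ are positive and nondecreasing on $(0,\infty)$, because $0$ is the unique minimizer of $\Phi$. Differentiating from the right expresses $(1+c')/(1-c')$ as a quotient of two positive monotone functions. So $c'$ is differentiable almost everywhere, a contradiction. □

**Example 5.3.** *On $\mathbb R^2$, let $f(x_1,x_2)=\frac12(x_2,-x_1)$. Then (3.2) holds, but there is no objective. On $\mathbb R^3$, the contraction $f(x_1,x_2,x_3)=\frac12(x_2,-x_1,0)$ admits nested sets satisfying (3.3) for some $p>2$.*

*Proof.* In the plane, (3.2) follows from Theorem 3.2. The vertices $w_j=(\cos\frac{\pi j}4,\sin\frac{\pi j}4)$ of a regular octagon satisfy

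$$\langle Gw_j,w_{j+1}-w_j\rangle=\frac{3\sqrt2}4-1\approx0.0607>0,$$

so Lemma 2.3 excludes an objective. In $\mathbb R^3$, the operator $I-f$ is linear and not self-adjoint, so Corollary 3.4 and Theorem 3.1 apply. □
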